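\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epsF}{\varepsilon_{\mathcal{F}}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\maj}{\mathrm{maj}}

\title{Oracle-Efficient Algorithms for Offline Reinforcement Learning with Only Realizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline reinforcement learning is usually reduced to a sequence of regressions over a function class $\mF$. If we only know that $\mF$ contains the optimal value function, this reduction can diverge. Xie and Jiang showed that learning is still possible when the data has pushforward coverage. Their algorithm, however, enumerates all pairs of functions in $\mF$, and its sample complexity scales with $1/\eps^4$.

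Under the same assumptions, we give an algorithm that i) has sample complexity scaling with the optimal $1/\eps^2$, ii) accesses $\mF$ only through a supervised regression oracle, which may be improper and inexact, and iii) makes a number of oracle calls scaling with $\log(1/\eps)$. The misspecification it tolerates does not depend on the coverage coefficient. The algorithm builds on the \textit{weak proximal oracle} method of Garber and Kaplan for low-rank matrix optimization. The oracle fits a model with a soft-threshold link, so its loss is not convex. We prove that an oracle for smooth convex objectives over the convex hull of $\mF$ cannot replace it. When the Bellman operator contracts in $L_2$, the same algorithm works with ordinary least squares, for arbitrary nonconvex classes.
\end{abstract}

\section{Introduction}

Many sequential decision problems must be solved from a fixed set of observed transitions. Consider a measurable state space $\mS$, a finite action set $\mA$ and a discount factor $\gamma\in[0,1)$. We observe i.i.d.\ triples $(x,r,s')$. Here $x=(s,a)$ is drawn from a distribution $\mu$, and the reward and next state are drawn from an unknown kernel $P(\cdot\mid x)$. We scale rewards to $[0,1-\gamma]$, so that values lie in $[0,1]$, and put $H:=\max\{2,1/(1-\gamma)\}$. The goal is to approximate the solution of
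\begin{equation}\label{eq:model}
Q^*=\mT Q^*,\qquad (\mT Q)(x):=\E\left[r+\gamma V_Q(s')\mid x\right],
\end{equation}
where $V_Q(s):=\max_aQ(s,a)$. A policy is \textit{$\eps$-optimal} if its expected discounted return from the initial distribution $d_0$ is within $\eps$ of the best possible. Since $\mS$ is large, we are given a class $\mF$ of functions $\mS\times\mA\to[0,1]$ that contains $Q^*$ or a function close to it. This assumption is called \textit{realizability}.

The standard method for Problem \eqref{eq:model} is Fitted Q-Iteration (FQI), which repeatedly regresses $r+\gamma V_Q(s')$ on $x$ over $\mF$. Its guarantees \cite{MS08,CJ19} require \textit{Bellman completeness}: $\mT f$ must be close to $\mF$ for every $f\in\mF$. Enlarging the class can destroy this property. Without it, FQI can diverge even for a one-dimensional linear class that contains $Q^*$ \cite{TVR96}. Averaging approximators are stable \cite{Gordon95}, but they form a very restricted family. Saddle-point methods avoid completeness by assuming a second class that realizes certain density ratios \cite{XJ20,Zhan22}.

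Xie and Jiang \cite{XJ21} showed that realizability alone suffices when $\mu$ covers every one-step transition. This condition is known as \textit{pushforward coverage}, and it cannot be relaxed to ordinary concentrability \cite{FKSX22}. Their algorithm, BVFT, compares every two functions of $\mF$ on the partition generated by their level sets. As they point out, this has two drawbacks. The running time is quadratic in $|\mF|$, hence exponential in the number of parameters, and the sample complexity scales with $1/\eps^4$. Later work on this approach, for policy evaluation, refined the notion of coverage \cite{JRSW24} and obtained a $1/\eps^2$ rate under a different, spectral, condition \cite{Liu25}. These methods also enumerate the class. This leaves the following question.

\medskip
\noindent\textit{Given only realizability and pushforward coverage, can one algorithm have
\begin{enumerate}
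\item sample complexity that scales with $1/\eps^2$,
\item access to $\mF$ only through supervised learning, and
\item a number of supervised learning calls that scales with $\log(1/\eps)$?
\end{enumerate}}

We show that it can. To the best of our knowledge, neither of the first two properties was previously known in this setting. Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mu)$, $\|\cdot\|_\infty$ is the supremum norm, and $\mu_{\mS}$ is the state marginal of $\mu$. Our assumptions are those of \cite{XJ21}.

\begin{assumption}\label{ass:main}
\leavevmode
\begin{itemize}
\item There is $f^*\in\mF$ with $\|f^*-Q^*\|_\infty\le\epsF$.
\item The distribution $d_0$, and the law of $s'$ given $x$ for every $x$, are at most $C_{\mS}\,\mu_{\mS}$.
\item $\mu(a\mid s)\ge1/C_{\mA}$ for all $(s,a)$.
\end{itemize}
We put $C:=C_{\mS}C_{\mA}\ge1$, and assume that $C$ is known.
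\end{assumption}

Table \ref{table:results} compares our bounds with the earlier ones.

\begin{table}[htb]\renewcommand{\arraystretch}{1.35}
\centering\small
\begin{tabular}{|l|c|c|c|}\hline
Algorithm & \#Samples & Tolerated $\epsF$ & Access to $\mF$\\\hline
\multicolumn{4}{|c|}{With Bellman completeness}\\\hline
FQI \cite{CJ19} & $CH^4/\eps^2$ & -- & $H\ln(H/\eps)$ least-squares fits\\\hline
\multicolumn{4}{|c|}{With realizability only}\\\hline
BVFT \cite{XJ21} & $C^2H^8/\eps^4$ & $\eps/(\sqrt CH^2)$ & all $|\mF|^2$ pairs\\\hline
Theorem \ref{thm:main} & $C^2H^7/\eps^2$ & $\eps/H^2$ & $CH^3\ln(H/\eps)$ weak oracle calls\\\hline
Theorem \ref{thm:enum} & $CH^4/\eps^2$ & $\eps/(\sqrt CH^2)$ & all $|\mF|^2$ pairs\\\hline
\end{tabular}
\caption{Cost of finding an $\eps$-optimal policy. Constants are omitted. The sample bounds also omit $\ln|\mF|$ and other logarithmic factors. FQI needs only ordinary concentrability.}
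\label{table:results}
\end{table}

Our method comes from low-rank matrix optimization. Garber and Kaplan \cite{GK18}, building on \cite{AHHL17}, replace an exact projection with a \textit{weak proximal oracle}, whose answer only has to be as good as the unknown optimum. They step toward the answer, leave enough slack in the step size to absorb sampling noise, and increase the batch size geometrically. A regression oracle for a realizable class is weak in the same sense: all we know about its answer is that it fits as well as $f^*$. We use these three ingredients, though not their snapshot gradient. The new step is to apply them to a \textit{tube} around each hypothesis. This turns descent in $L_2$ into the sup-norm control that the Bellman operator needs.

Two other earlier ideas are closely related. Amortila, Cao and Krishnamurthy \cite{ACK24} compare hypotheses only where they disagree by more than a threshold, and so remove the effect of coverage on misspecification. Their estimator is a minimax over pairs, and its applications to reinforcement learning assume approximate completeness. Repeatedly correcting a predictor, with the squared error as the potential, is standard in boosting and multicalibration \cite{Friedman01,HKRR18}.

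\subsection{Organization of the paper}
Section \ref{sec:alg} describes the oracle and the algorithm, and states the results. Section \ref{sec:analysis} proves the bounds in Table \ref{table:results}. Section \ref{sec:apps} treats other fixed-point problems, including those for which least squares is enough. Section \ref{sec:lower} proves the lower bound.

\section{Algorithm and Results}\label{sec:alg}

A \textit{link} is a 1-Lipschitz function $\psi:\mathbb R\to\mathbb R$ such that $\psi(u)$ lies between $0$ and $u$. Thus $Q+\psi(f-Q)$ lies pointwise between $Q$ and $f$. Our main link is the soft threshold
\[
\psi_\tau(u):=\mathrm{sign}(u)\max\{|u|-\tau,0\}.
\]
For this link, $Q+\psi_\tau(f-Q)$ is the function $Q$ clipped to the tube $[f-\tau,f+\tau]$.

\begin{definition}\label{def:oracle}
Let $\mG$ be a fixed finite class of functions $\mS\times\mA\to[0,1]$. A weak proximal oracle with range $\mG$ receives a link $\psi$, a tolerance $\delta$, and examples $(x_i,c_i,y_i)_{i\le k}$ with $c_i,y_i\in[0,1]$. It returns $v\in\mG$ such that
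\[
\ell(v)\le\ell(f^*)+\delta,\qquad\text{where}\quad
\ell(f):=\frac1k\sum_{i=1}^k\big(c_i+\psi(f(x_i)-c_i)-y_i\big)^2 .
\]
\end{definition}

This is a supervised problem: the labels are fixed, and each term depends on a single value $f(x_i)$. Empirical risk minimization over $\mF$ with per-example losses, as in \cite[Definition 2]{BDGR22}, implements the oracle with $\mG=\mF$. An improper learner with a larger range is also allowed. Infinite classes are handled by rounding, since moving $v$ by $\delta/2$ in the supremum norm changes $\ell$ by at most $\delta$.

\subsection{Why tubes and weak proximal steps are combined}

Let $g=\mT Q$ be the current regression target, and suppose for now that $f^*=Q^*$. A least-squares fit $v$ satisfies $\|v-g\|\le\|Q^*-g\|$, which gives only $\|v-Q^*\|\le2\|g-Q^*\|$. Passing from $\mu$ to the next-state distribution costs another factor $\sqrt C$. Value iteration gains just the factor $\gamma$, so it can afford neither loss.

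Suppose we know that $\|g-Q^*\|_\infty\le\tau$. Then the tube around $Q^*$ is a convex set that contains $g$. Clipping any function to this tube lowers its squared distance to $g$ by at least its squared distance to the tube. We do not know the tube, but the oracle must find a correction that does equally well. Since the squared distance to $g$ is nonnegative, the iterates must be close to the tube on average. The radius $\tau$ is not multiplied by any factor. Only the small distance to the tube is multiplied by $\sqrt C$.

Sampling noise causes a second difficulty. The oracle may return a large correction with a tiny gain, and the noise in that gain scales with the size of the correction. As in \cite{GK18}, we take only half of the proposed step. This earns an extra quadratic term that pays for the noise.

\begin{algorithm}[htb]
\caption{Weak Proximal Fitted Q-Iteration for Problem \eqref{eq:model}}\label{alg:main}
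\begin{algorithmic}
\STATE \textbf{Input:} $M$, $T$, links $\psi^{(m)}$, batch sizes $k_m$, tolerances $\delta_m$.
\STATE \textbf{Initialization:} $Q_1=0$.
\FOR{$m=1,\dots,M$}
\STATE $Q_{m,1}=Q_m$
\FOR{$t=1,\dots,T$}
\STATE Take $k_m$ unused samples $(x_i,r_i,s_i')$. Set $c_i=Q_{m,t}(x_i)$ and $y_i=r_i+\gamma V_{Q_m}(s_i')$.
\STATE Call the oracle on these examples with link $\psi^{(m)}$ and tolerance $\delta_m$, and obtain $v_t$.
\STATE $Q_{m,t+1}=Q_{m,t}+\frac12\psi^{(m)}(v_t-Q_{m,t})$
\ENDFOR
\STATE $Q_{m+1}=\frac1T\sum_{t=1}^TQ_{m,t}$
\ENDFOR
\STATE \textbf{Output:} $Q_{M+1}$ and its greedy policy.
\end{algorithmic}
\end{algorithm}

All iterates of Algorithm \ref{alg:main} take values in $[0,1]$. They are stored as the list of oracle answers, so evaluating an iterate at one point takes at most $MT$ evaluations of members of $\mG$.

\subsection{Outline of the main results}

In the following statements, $\eps,p\in(0,1)$.

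\begin{theorem}[oracle setting]\label{thm:main}
Let Assumption \ref{ass:main} hold with $\epsF\le\eps/(16H^2)$. With soft-threshold links and the parameters in \eqref{eq:params}, Algorithm \ref{alg:main} returns an $\eps$-optimal policy with probability at least $1-p$. The numbers of oracle calls and of samples are, respectively,
\[
O\Big(CH^3\ln\frac H\eps\Big)\qquad\text{and}\qquad O\Big(\frac{C^2H^7}{\eps^2}\ln\frac{CH|\mG|}{\eps p}\Big).
\]
\end{theorem}

If the class can be enumerated, as in model selection, fewer samples suffice.

\begin{theorem}[enumerable setting]\label{thm:enum}
Let Assumption \ref{ass:main} hold with $\mF$ finite and $\epsF\le\eps/(32\sqrt CH^2)$. There is an algorithm that examines all pairs in $\mF$ and returns an $\eps$-optimal policy with probability at least $1-p$. Its number of samples is
\[
O\Big(\frac{CH^4}{\eps^2}\ln\frac{H|\mF|}{\eps p}\Big).
\]
\end{theorem}

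A bandit with $C$ uniformly sampled arms already requires $\Omega(C/\eps^2)$ samples \cite{MT04}. Hence the power of $\eps$ is optimal in both theorems, and so is the power of $C$ in Theorem \ref{thm:enum}. We do not know whether a weak oracle allows linear dependence on $C$, and we do not claim that the powers of $H$ are optimal.

Theorem \ref{thm:main} is a reduction, and the loss it passes to the oracle is not convex in $f$. The next theorem shows that convex problems are not enough. A \textit{convex oracle} receives any differentiable convex function $\Lambda$ on $\mathbb R^{\mS\times\mA}$ and returns some minimizer of $\Lambda$ over $\conv(\mF)$. This covers weighted least squares and linear optimization over $\conv(\mF)$.

\begin{theorem}[convex oracles fail]\label{thm:lower}
Consider any algorithm that uses $n\ge1$ samples and accesses $\mF$ only through $K\ge1$ calls to a convex oracle. There are an instance with $\gamma=8/9$, $|\mA|=2$, $C\le68$, $Q^*\in\mF$ and $|\mF|=O(Kn^6)$, and a convex oracle for it, on which the expected suboptimality of the returned policy is at least $1/72$.
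\end{theorem}

On these instances, Theorem \ref{thm:main} with $\mG=\mF$ reaches any constant accuracy with $O(\ln|\mF|)$ samples and $O(1)$ calls.

\section{Analysis}\label{sec:analysis}

For a number of epochs $M$, we use the parameters
\begin{equation}\label{eq:params}
\begin{gathered}
\Delta_m=\Big(1-\frac1{2H}\Big)^{m-1},\qquad
\tau_m=\Big(1-\frac7{8H}\Big)\Delta_m,\qquad
\delta_m=\frac{\Delta_m^2}{128CH^2},\\
T=\lceil512CH^2\rceil,\qquad
L=\ln\frac{2(|\mG|+1)MT}{p},\qquad
k_m=\Big\lceil\frac{12L}{\delta_m}\Big\rceil .
\end{gathered}
\end{equation}

Fix an epoch $m$ and let $g:=\mT Q_m$, so that $\E[y_i\mid x_i]=g(x_i)$. For an iteration $t$ and a function $f$, define the proposed correction and its gain by
\[
w_t(f):=\psi^{(m)}(f-Q_{m,t}),\qquad
D_t(f):=\|Q_{m,t}-g\|^2-\|Q_{m,t}+w_t(f)-g\|^2 .
\]
The empirical gain is $\hat D_t(f):=\frac1{k_m}\sum_i(c_i-y_i)^2-\ell(f)$. We call the iteration \textit{accurate} if
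\begin{equation}\label{eq:accurate}
|\hat D_t(f)-D_t(f)|\le\tfrac12\|w_t(f)\|^2+\tfrac12\delta_m\qquad\text{for all }f\in\mG\cup\{f^*\}.
\end{equation}

The first lemma is the counterpart of \cite[Lemma 1]{GK18}. It holds for every link.

\begin{lemma}[decrease]\label{lem:decrease}
If iteration $t$ is accurate, then
\[
2\left(\|Q_{m,t}-g\|^2-\|Q_{m,t+1}-g\|^2\right)\ge D_t(f^*)-\tfrac12\|w_t(f^*)\|^2-2\delta_m .
\]
\end{lemma}

\begin{proof}
Put $w=w_t(v_t)$. Since $Q_{m,t+1}=Q_{m,t}+w/2$, the left-hand side equals
\[
2\langle w,g-Q_{m,t}\rangle-\tfrac12\|w\|^2=D_t(v_t)+\tfrac12\|w\|^2 .
\]
We apply \eqref{eq:accurate} to $v_t$, then the oracle guarantee, and then \eqref{eq:accurate} to $f^*$:
\[
D_t(v_t)+\tfrac12\|w\|^2\ge\hat D_t(v_t)-\tfrac12\delta_m\ge\hat D_t(f^*)-\tfrac32\delta_m
\ge D_t(f^*)-\tfrac12\|w_t(f^*)\|^2-2\delta_m.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:epoch}
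If all iterations of epoch $m$ are accurate and $\|Q_m-g\|\le2\Delta_m$, then
\[
\frac1T\sum_{t=1}^T\Big(D_t(f^*)-\tfrac12\|w_t(f^*)\|^2\Big)\le\frac{\Delta_m^2}{32CH^2}.
\]
\end{corollary}

\begin{proof}
Summing Lemma \ref{lem:decrease} over $t$ bounds the average by $8\Delta_m^2/T+2\delta_m$. By \eqref{eq:params}, each of these two terms is at most $\Delta_m^2/(64CH^2)$.
\end{proof}

Next we show that the noise in a gain is controlled by the size of the correction.

\begin{lemma}[variance bound]\label{lem:variance}
Let $(x_i,y_i)_{i\le k}$ be i.i.d.\ with $x_i\sim\mu$, $y_i\in[0,1]$ and $\E[y_i\mid x_i]=g(x_i)$. Let $Q$ and $Q+w$ be fixed functions with values in $[0,1]$. Put
\[
Z_i=(Q(x_i)-y_i)^2-(Q(x_i)+w(x_i)-y_i)^2,\qquad D=\|Q-g\|^2-\|Q+w-g\|^2 .
\]
For every $L>0$, with probability at least $1-2e^{-L}$,
\[
\Big|\frac1k\sum_{i=1}^kZ_i-D\Big|\le\frac12\|w\|^2+\frac{6L}k .
\]
In particular, with probability at least $1-p$, all iterations of Algorithm \ref{alg:main} are accurate.
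\end{lemma}

\begin{proof}
We have $\E Z_i=D$ and $|Z_i|\le\min\{1,2|w(x_i)|\}$. Thus $|Z_i-D|\le2$, and the variance of $Z_i$ is at most $4\|w\|^2$. Bernstein's inequality bounds the deviation by
\[
\|w\|\sqrt{\frac{8L}k}+\frac{4L}{3k}\le\frac12\|w\|^2+\frac{4L}k+\frac{4L}{3k}.
\]
For the last claim, condition on all samples used before a given iteration. Then $Q_m$ and $Q_{m,t}$ are fixed, and the new batch is i.i.d. Since $6L/k_m\le\delta_m/2$, a union bound over $\mG\cup\{f^*\}$ and over the $MT$ iterations gives the claim.
\end{proof}

We measure errors in a norm that separates a uniformly bounded part from a part that is small in $L_2$:
\[
\|u\|_C:=\inf\big\{\|u_1\|_\infty+\sqrt C\,\|u_2\|\ :\ u=u_1+u_2\big\}.
\]
Since $C\ge1$, we have $\|u\|\le\|u\|_C\le\|u\|_\infty$.

\begin{lemma}[coverage]\label{lem:coverage}
Under Assumption \ref{ass:main}, every $Q$ with values in $[0,1]$ satisfies
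\begin{equation}\label{eq:contract}
\|\mT Q-Q^*\|_\infty\le\gamma\|Q-Q^*\|_C .
\end{equation}
Moreover, the greedy policy of $Q$ is $2H\|Q-Q^*\|_C$-optimal.
\end{lemma}

\begin{proof}
Let $\rho\le C_{\mS}\mu_{\mS}$ be a distribution over states. For any function $u_2$,
\[
\Big(\E_{s\sim\rho}\max_a|u_2(s,a)|\Big)^2\le C_{\mS}\,\E_{s\sim\mu_{\mS}}\sum_au_2(s,a)^2\le C\|u_2\|^2 .
\]
Hence $e(s):=\max_a|Q(s,a)-Q^*(s,a)|$ satisfies $\E_\rho\,e\le\|Q-Q^*\|_C$. Since $|V_Q-V_{Q^*}|\le e$, taking $\rho$ to be the law of $s'$ given $x$ proves \eqref{eq:contract}.

The greedy policy $\pi$ satisfies $V_{Q^*}(s)-Q^*(s,\pi(s))\le2e(s)$. By telescoping the Bellman equation along its trajectory $s_0,s_1,\dots$, its suboptimality equals
\[
\sum_{j\ge0}\gamma^j\,\E\big[V_{Q^*}(s_j)-Q^*(s_j,\pi(s_j))\big].
\]
The law of $s_j$ is $d_0$ or a mixture of next-state laws, so it is at most $C_{\mS}\mu_{\mS}$. The sum is therefore at most $2H\|Q-Q^*\|_C$.
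\end{proof}

We can now bound the error of Algorithm \ref{alg:main}.

\begin{theorem}\label{thm:rate}
Fix $\Delta\in(0,1)$. Suppose that \eqref{eq:contract} holds and that $\|f^*-Q^*\|_\infty\le\Delta/(8H)$. Let $M$ be the smallest integer with $\Delta_{M+1}\le\Delta$. Run Algorithm \ref{alg:main} with the parameters \eqref{eq:params} and the links $\psi^{(m)}=\psi_{\tau_m}$. Then, with probability at least $1-p$,
\[
\|Q_m-Q^*\|_C\le\Delta_m\qquad\text{for all }m\le M+1 .
\]
The algorithm makes $O(CH^3\ln(2/\Delta))$ oracle calls and uses $O(C^2H^5L/\Delta^2)$ samples.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:variance}, we may assume that all iterations are accurate. We use induction on $m$. The case $m=1$ holds because $\|Q^*\|_\infty\le1$.

Suppose the claim holds for some $m\le M$. Since $\Delta_m>\Delta$, we have $\|f^*-Q^*\|_\infty\le\Delta_m/(8H)$. By \eqref{eq:contract}, $\|g-Q^*\|_\infty\le(1-1/H)\Delta_m$. Hence
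\[
\|g-f^*\|_\infty\le\tau_m\qquad\text{and}\qquad\|Q_m-g\|\le2\Delta_m .
\]

Write $w_t=w_t(f^*)$. For every $x$, the number $Q_{m,t}(x)+w_t(x)$ is the projection of $Q_{m,t}(x)$ onto the interval $[f^*(x)-\tau_m,f^*(x)+\tau_m]$, and this interval contains $g(x)$. Therefore, pointwise,
\begin{equation}\label{eq:pyth}
(Q_{m,t}-g)^2\ge w_t^2+(Q_{m,t}+w_t-g)^2 .
\end{equation}
Integrating gives $D_t(f^*)\ge\|w_t\|^2$. By convexity and Corollary \ref{cor:epoch},
\[
\Big\|\frac1T\sum_{t=1}^Tw_t\Big\|^2\le\frac1T\sum_{t=1}^T\|w_t\|^2\le\frac{\Delta_m^2}{16CH^2}.
\]
Now decompose
\[
Q_{m+1}-Q^*=\Big[(f^*-Q^*)+\frac1T\sum_{t=1}^T(Q_{m,t}+w_t-f^*)\Big]-\frac1T\sum_{t=1}^Tw_t .
\]
The term in brackets has supremum norm at most $\Delta_m/(8H)+\tau_m$. Thus
\[
\|Q_{m+1}-Q^*\|_C\le\frac{\Delta_m}{8H}+\Big(1-\frac7{8H}\Big)\Delta_m+\frac{\Delta_m}{4H}=\Delta_{m+1},
\]
which completes the induction.

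The number of calls is $MT$, and $M\le\lceil2H\ln(1/\Delta)\rceil$. Since $\Delta_M>\Delta$, summing a geometric series gives $\sum_{m\le M}\Delta_m^{-2}\le2H/\Delta^2$. The number of samples is therefore $T\sum_mk_m=O(C^2H^5L/\Delta^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:rate} with $\Delta=\eps/(2H)$. Its hypotheses hold by Lemma \ref{lem:coverage} and the bound on $\epsF$. By the same lemma, the greedy policy of $Q_{M+1}$ is $\eps$-optimal.
\end{proof}

\subsection{Enumerable setting}

When $\mF$ can be enumerated, we use a tournament, as in \cite{XJ21}, with the tube gain as the test. A single batch then serves all comparisons.

\begin{proof}[Proof of Theorem \ref{thm:enum}]
Let $\zeta=\eps/(16H^2)$, and let $\Gamma$ be the set of multiples of $\zeta$ in $[0,2]$. Put $L'=\ln(2|\mF|^2|\Gamma|/p)$ and take $k=\lceil512CH^4L'/\eps^2\rceil$ samples. For $q,f\in\mF$ and $\tau\in\Gamma$, let $\hat D(q,f,\tau)$ be the average of the $Z_i$ in Lemma \ref{lem:variance}, with
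\[
Q=q,\qquad w=\psi_\tau(f-q),\qquad y_i=r_i+\gamma V_q(s_i').
\]
The score of $q$ is $\max_{f,\tau}\hat D(q,f,\tau)$. We return the greedy policy of a function with the smallest score. With probability at least $1-p$, the bound of Lemma \ref{lem:variance} holds with $L'$ for all triples $(q,f,\tau)$. Assume that it does.

First take $q=f^*$. Then $\|\mT f^*-f^*\|_\infty\le2\epsF$, so every triple satisfies
\[
\hat D\le2\langle w,\mT f^*-f^*\rangle-\tfrac12\|w\|^2+\frac{6L'}k\le8\epsF^2+\frac{6L'}k\le\frac{\eps^2}{128CH^4}+\frac{6L'}k .
\]

Next take any $q$ with $\Delta:=\|q-Q^*\|_C>\eps/(2H)$. Choose $\tau\in\Gamma$ in $[\gamma\Delta+\epsF,\ \gamma\Delta+\epsF+\zeta]$, and let $w=\psi_\tau(f^*-q)$. Writing $q-Q^*=(q+w-Q^*)-w$ gives $\Delta\le\tau+\epsF+\sqrt C\|w\|$. Since $\epsF\le\zeta$,
\[
\sqrt C\|w\|\ge\frac\Delta H-3\zeta>\frac{\eps}{4H^2}.
\]
By \eqref{eq:contract}, $\|\mT q-f^*\|_\infty\le\tau$. As in \eqref{eq:pyth}, the true gain is then at least $\|w\|^2$. The score of $q$ therefore exceeds $\eps^2/(32CH^4)-6L'/k$.

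Since $12L'/k\le3\eps^2/(128CH^4)$, such a $q$ has a larger score than $f^*$ and is not selected. Lemma \ref{lem:coverage} completes the proof.
\end{proof}

\section{Applications to Other Fixed-Point Problems}\label{sec:apps}

In this section we let $V_Q(s)=\Phi_s(Q(s,\cdot))$ in \eqref{eq:model}, where each $\Phi_s:[0,1]^{\mA}\to[0,1]$ is known and 1-Lipschitz in the supremum norm. The proofs of Lemmas \ref{lem:decrease} and \ref{lem:variance}, Corollary \ref{cor:epoch}, inequality \eqref{eq:contract} and Theorem \ref{thm:rate} are unchanged.

\subsection{Least squares suffices under an $L_2$ contraction}

We replace Assumption \ref{ass:main} with the following.

\begin{assumption}\label{ass:l2}
Every $Q$ with values in $[0,1]$ satisfies $\|\mT Q-Q^*\|\le\gamma\|Q-Q^*\|$, and there is $f^*\in\mF$ with $\|f^*-Q^*\|\le\epsF$.
\end{assumption}

By Jensen's inequality, the contraction holds when $|\mA|=1$ and $\mu$ is stationary for the chain. This covers on-policy evaluation from single transitions. It also covers optimal stopping, where $\Phi_s(q)$ is the maximum of $q$ and the stopping payoff. In both problems, linear approximation is stable \cite{TVR97,TVR99}, because projection onto a subspace is nonexpansive. With a nonlinear class, even on-policy temporal-difference learning can diverge \cite{TVR97}.

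Here we use the linear link $\psi(u)=\eta u$, for which
\[
\ell(f)=\frac{\eta^2}k\sum_{i=1}^k\Big(f(x_i)-c_i-\frac{y_i-c_i}\eta\Big)^2 .
\]
The oracle is now ordinary least squares with extrapolated labels. The inner update is the update of \cite{GK18}, with step size $\eta/2$, for the objective $\frac12\|Q-g\|^2$.

\begin{theorem}\label{thm:l2}
Fix $\Delta\in(0,1)$ and let Assumption \ref{ass:l2} hold with $\epsF\le\Delta/(8H)$. Run Algorithm \ref{alg:main} with the link $\psi(u)=u/(6H)$, the parameters \eqref{eq:params} for $C=1$, and $M$ as in Theorem \ref{thm:rate}. Then $\|Q_{M+1}-Q^*\|\le\Delta$ with probability at least $1-p$. The algorithm makes $O(H^3\ln(2/\Delta))$ least-squares calls and uses $O(H^5L/\Delta^2)$ samples.
\end{theorem}

\begin{proof}
Assume that all iterations are accurate. We show by induction that $\|Q_m-Q^*\|\le\Delta_m$, the case $m=1$ being clear. Given this bound for some $m\le M$, Assumption \ref{ass:l2} yields $\|g-f^*\|\le\tau_m$ and $\|Q_m-g\|\le2\Delta_m$. With $\eta=1/(6H)$,
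\begin{align*}
D_t(f^*)-\tfrac12\|w_t(f^*)\|^2
&=2\eta\langle f^*-Q_{m,t},g-Q_{m,t}\rangle-\tfrac32\eta^2\|Q_{m,t}-f^*\|^2\\
&=\eta\Big[\big(1-\tfrac32\eta\big)\|Q_{m,t}-f^*\|^2+\|Q_{m,t}-g\|^2-\|g-f^*\|^2\Big].
\end{align*}
Put $h=1/H\le1/2$. Corollary \ref{cor:epoch} and convexity give
\[
\Big(1-\frac h4\Big)\frac{\|Q_{m+1}-f^*\|^2}{\Delta_m^2}\le\Big(1-\frac{7h}8\Big)^2+\frac{3h}{16}\le\Big(1-\frac h4\Big)\Big(1-\frac{5h}8\Big)^2 .
\]
The last inequality holds because its two sides differ by $h(16-16h-25h^2)/256\ge0$. Hence
\[
\|Q_{m+1}-Q^*\|\le\Big(1-\frac{5h}8\Big)\Delta_m+\frac h8\Delta_m=\Delta_{m+1}.
\]
Calls and samples are counted as in Theorem \ref{thm:rate}.
\end{proof}

\subsection{Specific examples}

We give three applications of Theorem \ref{thm:rate}. In each, $Q$ denotes the output $Q_{M+1}$, and the guarantee holds with probability at least $1-p$.

\subsubsection{Example 1: Off-policy evaluation}
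For a target policy $\pi$, take $\Phi_s(q)=\sum_a\pi(a\mid s)q_a$, so that $Q^*$ is the value function of $\pi$. Let Assumption \ref{ass:main} hold with $\epsF\le\eps/(8H)$, and take $\Delta=\eps$. Since $d_0\le C_{\mS}\mu_{\mS}$, the estimate $\E_{d_0}V_Q$ is within $\eps$ of the return of $\pi$. The number of samples is $O(C^2H^5L/\eps^2)$.

\subsubsection{Example 2: Zero-sum Markov games}
Let $\mA$ be the set of joint actions, and let $\Phi_s(q)$ be the value of the matrix game $q$. Let $\pi(s)$ be a maximin strategy for $Q(s,\cdot)$. With $e$ as in the proof of Lemma \ref{lem:coverage}, every reply $b$ satisfies
\[
Q^*(s,\pi(s),b)\ge V_Q(s)-e(s)\ge V_{Q^*}(s)-2e(s).
\]
The same telescoping argument shows that $\pi$ secures the value of the game, up to $2H\|Q-Q^*\|_C$, against every opponent. The argument for the other player is symmetric. So the bounds of Theorem \ref{thm:main} also hold for learning $\eps$-optimal strategies for both players, when only the equilibrium value function is realizable.

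\subsubsection{Example 3: Misspecified regression under covariate shift}
Take $\gamma=0$ and $|\mA|=1$. Then $Q^*$ is the regression function, and \eqref{eq:contract} holds trivially for any $C$. Every test distribution $\rho\le C\mu$ satisfies $\|u\|_{L_2(\rho)}\le\|u\|_C$. If $\|f^*-Q^*\|_\infty\le\eps/16$, we thus obtain $\|Q-Q^*\|_{L_2(\rho)}\le\eps$ for all such $\rho$ at once. This takes $O(C\ln(2/\eps))$ oracle calls and $O(C^2L/\eps^2)$ samples. It is an oracle-efficient counterpart of the minimax estimator of \cite{ACK24}, with one more factor of $C$ in the sample size.

\section{A Lower Bound for Convex Oracles}\label{sec:lower}

We construct $Q^*$ as the average of four random functions, each of which is essentially independent of the data. Optimality for a smooth convex objective is certified by a linear functional, and a linear functional examines the four functions one at a time.

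\begin{proof}[Proof of Theorem \ref{thm:lower}]
We construct a random instance with rewards $\pm4$, and rescale it at the end.

\textit{Types.} For $\theta\in\{\pm1\}^4$, let $u(\theta)=\sum_j\theta_j$. Let $\maj(\theta)\in\{\pm1\}^4$ be the vector whose $j$th entry is the majority of the three entries of $\theta$ other than $\theta_j$. Put $R(\theta)=u(\theta)-\frac23u(\maj(\theta))$. For uniform $\theta$,
\[
\big(u(\theta),\,u(\maj(\theta)),\,R(\theta)\big)=
\begin{cases}
\pm(4,4,\tfrac43)&\text{with probability }1/8,\\
\pm(2,4,-\tfrac23)&\text{with probability }1/2,\\
(0,0,0)&\text{with probability }3/8.
\end{cases}
\]
Given $\theta$, draw $(\theta',r)$ as follows. With probability $3/4$, set $\theta'=\maj(\theta)$ and $z=R(\theta)$. Otherwise draw $\theta'$ uniformly and set $z=R(\theta)+u(\theta')/2$. In both cases $|z|<4$, and we draw $r\in\{\pm4\}$ with mean $z$. For $\gamma=8/9$ this gives
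\begin{equation}\label{eq:types}
\E[r+\gamma u(\theta')\mid\theta]=u(\theta).
\end{equation}
For uniform $\theta$,
\[
\E[u(\theta)r]=\tfrac18\cdot\tfrac{16}3-\tfrac12\cdot\tfrac43=0,\qquad
\E[u(\theta')r]=\tfrac34\big(\tfrac18\cdot\tfrac{16}3-\tfrac12\cdot\tfrac83\big)+\tfrac14\cdot2=0 .
\]
By symmetry among the coordinates, $\E[\theta_jr]=\E[\theta_j'r]=0$. Also $\E[\theta_j\theta_j']=0$, because $\theta_j'$ does not depend on $\theta_j$. The law of $(\theta,\theta',r)$ is invariant under negation, so all odd moments vanish. We conclude that
\begin{equation}\label{eq:indep}
(\theta_j,\theta_j',r/4)\ \text{ is uniform on }\{\pm1\}^3\ \text{ for each }j .
\end{equation}

\textit{The decision process.} Let $\mS$ be the disjoint union of two sets $\mS_0,\mS_1$ of size $N=cn^3$, where $c$ is a large absolute constant. Let $\mA=\{\pm1\}$, let $\mu$ be uniform on $\mS\times\mA$, and let $d_0$ be uniform on $\mS_0$. Give each state an independent uniform type $\theta(s)$. Let $N_\theta$ be the number of states of type $\theta$ in $\mS_1$, and condition on the event that every $N_\theta\ge N/17$.

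The pair $(s,a)$ has type $a\theta(s)$ if $s\in\mS_0$, and type $\theta(s)$ if $s\in\mS_1$. From a pair of type $\theta$, draw $(\theta',r)$ as above and move to a uniform state of type $\theta'$ in $\mS_1$. Then $C_{\mS}\le34$ and $C_{\mA}=2$. Actions have no effect in $\mS_1$, so \eqref{eq:types} shows that $Q^*(x)=u(\theta(x))$. The suboptimality of a policy $\pi$ is
\begin{equation}\label{eq:gap}
\frac1N\sum_{s\in\mS_0}\big(|u(\theta(s))|-\pi(s)\,u(\theta(s))\big)\in[0,8],
\end{equation}
where $\pi(s)\in[-1,1]$ denotes its mean action at $s$.

\textit{The class.} For $\sigma\in\{\pm1\}^{\mS}$, let $h_\sigma(s,a)$ equal $4a\sigma(s)$ on $\mS_0$ and $4\sigma(s)$ on $\mS_1$. Viewing each coordinate $\theta_j$ as an element of $\{\pm1\}^{\mS}$, we have $Q^*=\frac14\sum_jh_{\theta_j}$.

Fix a set $\Sigma\subseteq\{\pm1\}^{\mS}$ that meets every open halfspace containing at least a fraction $1/(400K)$ of the cube. By Sauer's lemma, halfspaces cut out only $2^{O(N^2)}$ subsets of the cube. Random sampling and a union bound therefore give such a set with $|\Sigma|=O(KN^2)$. Define
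\[
\mF_0=\{h_\sigma:\sigma\in\Sigma\},\qquad\mF=\mF_0\cup\{h_{\theta_1},h_{\theta_2},h_{\theta_3},h_{\theta_4},Q^*\}.
\]
Given $\Lambda$, the oracle picks a minimizer over $\conv(\mF_0)$ by a fixed rule. It returns this point whenever the point also minimizes $\Lambda$ over $\conv(\mF)$. Otherwise it returns any minimizer over $\conv(\mF)$.

\textit{An idealized law.} Consider another way to generate the data and the types. Draw $x_i=(s_i,a_i)$ uniformly from $\mS\times\mA$ and $s_i'$ uniformly from $\mS_1$, conditioned on all $2n$ states being distinct. Draw the triples $(\theta(x_i),\theta(s_i'),r_i)$ independently from the law of $(\theta,\theta',r)$ with $\theta$ uniform. Give all remaining states independent uniform types.

Under the true law, the $2n$ states are distinct except with probability $O(n^2/N)$. By Chebyshev's inequality, every $N_\theta$ is within a factor $1\pm N^{-1/3}$ of $N/16$, except with probability $O(N^{-1/3})$. On these events, the ratio of the true probability to the idealized one is $\prod_iN/(16N_{\theta(s_i')})$, up to a factor $1+O(n^2/N)$ that comes from the two conditionings. This ratio is $1+O(nN^{-1/3})$. For $c$ large enough, the two laws are thus within $0.01$ in total variation.

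\textit{The run of the algorithm.} Under the idealized law, \eqref{eq:indep} implies that each single vector $\theta_j$ is uniform on $\{\pm1\}^{\mS}$ and independent of the data. Simulate the algorithm, answering every call with the chosen minimizer $v$ over $\conv(\mF_0)$. This run depends only on the data and on the algorithm's own randomness. Hence $\E[\pi(s)\theta_j(s)]=0$ for all $s$ and $j$, and the expectation of \eqref{eq:gap} is $\E|u(\theta)|=3/2$.

An answer $v$ fails to minimize $\Lambda$ over $\conv(\mF)$ only if $\langle\nabla\Lambda(v),h_{\theta_j}-v\rangle<0$ for some $j$. The set of $\sigma$ with $\langle\nabla\Lambda(v),h_\sigma-v\rangle<0$ is empty or an open halfspace, and it misses $\Sigma$ by the optimality of $v$. It therefore contains $\theta_j$ with probability at most $1/(400K)$. By a union bound over the $K$ calls and the four values of $j$, the simulated and actual runs differ with probability at most $0.01$.

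Under the true law, the expected suboptimality is thus at least $3/2-8\cdot0.02>1$. Some realization of the types attains this bound. Finally, the map $r\mapsto(r+4)/72$ puts the rewards in $[0,1-\gamma]$ and divides the suboptimality by $72$. The corresponding map $f\mapsto(f+36)/72$ puts the members of $\mF$ in $[0,1]$.
\end{proof}

\end{document}
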